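# The number of equivalence queries needed to identify μ-formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin showed that identifying a μ-formula over $n$ variables takes $2^{\Omega(\sqrt n)}$ equivalence queries when the hypotheses are μ-formulas and no other queries are allowed. We show that it takes at least $2^{n-1}-5$, so exhaustive search is asymptotically within a factor of two of optimal. Richer read-once hypotheses help very little. If they may use all threshold gates, all symmetric gates, and all gates with at most $\ell$ inputs, then $2^{n-\ell-6}-1$ queries are still needed. With arbitrary unate hypotheses, $\Omega(2^n/\sqrt n)$ queries are needed. For monotone targets in disjunctive normal form and μ-formula hypotheses, the case Angluin considered, we show that $\Theta(2^n/\sqrt n)$ queries are necessary and sufficient. The lower bounds allow unlimited computation, and their orders of growth also hold for randomized algorithms.

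## 1 Definitions

### 1.1 Vectors and formulas

We write $\mathbf 0$ and $\mathbf 1$ for the constant boolean vectors and order vectors componentwise. The *weight* of a vector is its number of 1's. Let
$$M_n=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).$$

A *μ-formula* is a constant, or a tree of AND and OR gates whose leaves are literals of distinct variables. It is *monotone* if no literal is negated. A *μ-DNF formula* is a constant or a disjunction of one or more *terms*, which are conjunctions of literals on disjoint nonempty sets of variables. A boolean function is *unate* if negating some of its variables makes it monotone. Every μ-formula is unate.

For a non-constant vector $a$, define the terms
$$U_a=\bigwedge_{i:\,a_i=1}X_i,\qquad V_a=\bigwedge_{i:\,a_i=0}\neg X_i .$$
They share no variable. We have $U_a(x)=1$ exactly when $x\ge a$, and $V_a(x)=1$ exactly when $x\le a$.

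### 1.2 More general gates

Let $G$ be any set of boolean functions, possibly infinite. A *read-once formula over $G$* is a tree of gates from $G$ whose leaves are constants or literals of distinct variables. A *threshold gate* tests a linear inequality with arbitrary real coefficients. A *symmetric gate* depends only on the weight of its input.

A gate *contains* a function $\Phi$ if we can obtain $\Phi$ by fixing some inputs of the gate, feeding literals of distinct variables to the others, and possibly negating the output.

### 1.3 Identification using equivalence queries

A learning algorithm knows $n$ and a class of possible targets. In an *equivalence query* it proposes a hypothesis $h$ from a prescribed class $H$. It is told either that $h$ is equivalent to the target $f$, or a *counterexample* $x$ with $h(x)\ne f(x)$. It must output a formula equivalent to $f$ however the counterexamples are chosen. No other queries are allowed, and we count queries rather than time.

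We call a target class *$K$-hard for $H$* if the following holds for every $q$. For every randomized algorithm making at most $q$ queries from $H$, there is a target and a legal rule for replying under which it succeeds with probability at most $(q+1)/K$. In particular, a deterministic algorithm needs at least $K-1$ queries.

A *sample* is a set of vectors labelled 0 or 1, called *examples*. A function *contradicts* an example if its value there differs from the label. It is *consistent* with a sample if it contradicts none of the examples.

## 2 Previous results on equivalence queries

Angluin [1, Theorem 22] proved that polynomially many equivalence queries with μ-formulas cannot identify even the monotone μ-DNF formulas. Her targets have $\sqrt n$ terms of size $\sqrt n$, and her calculation gives a bound of roughly $e^{\sqrt n}$. The negative result also appears in Angluin, Hellerstein and Karpinski [3], and we know of no published bound exponential in $n$. Pitt and Valiant [11] proved computational hardness of the corresponding problem with random examples, assuming RP ≠ NP.

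Several results suggest that the problem should be much easier than exhaustive search.

- When membership queries are added, μ-formulas can be identified in polynomial time [3]. So can read-once formulas with symmetric gates and gates of bounded fan-in [5].
- Hellerstein, Kletenik, Sellie and Servedio [7] showed that all polynomial-size DNF formulas can be identified with $2^{\tilde O(\sqrt n)}$ equivalence queries using DNF hypotheses. They also showed this to be optimal up to logarithmic factors in the exponent.
- Chistikov, Fedorova and Voronenko [6] showed that if a function is not represented by a μ-formula, then six of its values prove it.

Exhaustive search proposes any μ-formula consistent with the counterexamples so far, until one function remains. It never receives the same counterexample twice, so it makes at most $2^n$ queries. The table gives our bounds for deterministic algorithms.

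| Targets | Hypotheses | Lower bound | Upper bound |
|---|---|---|---|
| μ-formulas | μ-formulas | $2^{n-1}-5$ | $2^n$ |
| μ-formulas | read-once over threshold gates, symmetric gates, and gates of fan-in at most $\ell$, where $2\le\ell\le n$ | $2^{n-\ell-6}-1$ | $\min\{2^n,\ n^{O(n-\ell+1)}\}$ |
| two-term μ-DNF | unate functions | $M_n-1$ | $2^n$ |
| monotone μ-DNF | μ-formulas | $M_n/2-1$ | $(8+o(1))M_n$ |

## 3 Samples that no hypothesis fits

All our lower bounds use the next lemma. It is a form of Angluin's method of approximate fingerprints [2], and of the strong consistency dimension bound of Balcázar, Castro, Guijarro and Simon [4]. The new part of each lower bound is the sample.

**Lemma 1** *Let $S$ be a sample with which no member of $H$ is consistent. Let $F$ be a set of at least $K$ pairwise inequivalent formulas. If each example of $S$ is contradicted by at most $|F|/K$ members of $F$, then $F$ is $K$-hard for $H$.*

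*Proof.* For each $h\in H$ fix an example $e(h)\in S$ that $h$ contradicts. Reply to the query $h$ with the vector of $e(h)$ whenever the target agrees with that example, and give any legal reply otherwise.

Fix the random choices of the algorithm. Consider the run in which every query $h$ is answered with $e(h)$, cut off if it attempts more than $q$ queries. At most $q|F|/K$ targets contradict an example used in this run. For every other target this is the actual run, and its output is correct for at most one of them.

So the algorithm succeeds on at most a fraction $q/K+1/|F|\le(q+1)/K$ of the targets. Averaging over its random choices proves the lemma. Q.E.D.

## 4 General μ-formulas

Let $n\ge4$, and name the variables $Y,Z,X_1,\dots,X_{n-2}$. Let the sample $S$ consist of the following examples, for all bits $y,z$ and all vectors $x$:

- $(y,y,x)$, labelled $y$;
- $(y,z,\mathbf 0)$, labelled $y$;
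- $(y,z,\mathbf 1)$, labelled $z$.

These rules agree where they overlap.

**Lemma 2** *No μ-formula is consistent with $S$.*

*Proof.* Suppose $h$ is consistent with $S$. Then both $Y$ and $Z$ occur in $h$. Write $h$ with two-input gates, let $v$ be the lowest common ancestor of $Y$ and $Z$, and let $g$ be the input subformula of $v$ that contains $Z$. We write $g(z,x)$ for its value. The output of $h$ is a monotone function of the value of $v$.

Let $x^*$ be 0 on the variables $X_i$ that occur in $g$, and 1 on the others.

Suppose $v$ is an AND gate. Since $h(0,0,\mathbf 1)=0$ and $h(0,1,\mathbf 1)=1$, the gate has value 1 at $(0,1,\mathbf 1)$. Hence $g(1,\mathbf 1)=1$. Since $h(0,0,\mathbf 0)=0$ and $h(1,0,\mathbf 0)=1$, we likewise have $g(0,\mathbf 0)=1$.

The vectors $(0,0,x^*)$ and $(0,1,\mathbf 1)$ therefore give $g$ the same value, and they agree on all variables outside $g$. So $h(0,0,x^*)=1$, which contradicts $S$.

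Suppose $v$ is an OR gate. From $h(1,0,\mathbf 1)=0$ and $h(1,1,\mathbf 1)=1$ we get $g(0,\mathbf 1)=0$. From $h(0,1,\mathbf 0)=0$ and $h(1,1,\mathbf 0)=1$ we get $g(1,\mathbf 0)=0$. So $h(1,1,x^*)=h(1,0,\mathbf 1)=0$, which again contradicts $S$. Q.E.D.

**Theorem 3** *For $n\ge 4$, the μ-formulas of depth at most three are $(2^{n-1}-4)$-hard for μ-formula hypotheses.*

*Proof.* For each non-constant $a\in\{0,1\}^{n-2}$ let
$$f_a=(Y\vee U_a)\wedge(Z\vee V_a),\qquad f'_a=(Y\wedge\neg U_a)\vee(Z\wedge\neg V_a).$$
After De Morgan's laws are applied, these are μ-formulas of depth at most three. Both reduce to $Y$ at $x=\mathbf 0$ and to $Z$ at $x=\mathbf 1$.

The terms $U_a$ and $V_a$ are simultaneously true only at $x=a$. Hence $f_a$ contradicts just the example $(0,0,a)$, and $f'_a$ contradicts just the example $(1,1,a)$. These $2(2^{n-2}-2)$ formulas contradict distinct examples, so Lemmas 1 and 2 apply. Q.E.D.

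The proof also shows that the six-value theorem of [6] fails badly for partial functions. Any subset of $S$ that rules out all μ-formulas must retain at least $2^{n-1}-4$ examples.

## 5 More general gates do not suffice

The sample of Section 4 is fitted by one three-input gate, which outputs $Y$ if $X_1=0$ and $Z$ otherwise. To defeat such gates we put $Y$ and $Z$ at the bottoms of two alternating chains. We then show that a consistent hypothesis must feed every variable of both chains separately into a single gate.

### 5.1 The two chains

For $k\ge1$ let
$$C_k(A,Y)=A_1\vee\bigl(A_2\wedge(A_3\vee(\cdots(A_{2k}\wedge Y)\cdots))\bigr),$$
$$\Phi_k=C_k(A,Y)\wedge C_k(B,Z).$$
We call the $4k+2$ variables of $\Phi_k$ the *controls*.

A set $W$ of controls is a *module* if $\Phi_k$ can be written as $\psi(g(W),\overline W)$ for some boolean functions $g$ and $\psi$, where $\overline W$ is the set of the other controls. The next lemma is a case of the classical theory of disjoint decompositions. We include a proof.

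**Lemma 4** *Let $W$ be a module that has at least two controls and omits at least one. Then $W$ contains $Y$ and $A_{2k}$ but not $Z$, or it contains $Z$ and $B_{2k}$ but not $Y$.*

*Proof.* Say that controls $P$ and $R$ are *joined* if some setting of the other controls reduces $\Phi_k$ to $P\wedge R$. This happens exactly when their lowest common ancestor is an AND gate.

Write $A_{2k+1}=Y$ and $B_{2k+1}=Z$. Every $A_i$ is joined to every $B_j$. For $i<j$, the controls $A_i$ and $A_j$ are joined exactly when $i$ is even, and the same holds in the other chain.

We claim that a control $R\notin W$ is joined to all of $W$ or to none of it. Since $\Phi_k$ depends on $W$, some setting of $\overline W$ reduces it to $g$ or $\neg g$. Negating $g$ if necessary, we may assume that $g$ is monotone. It depends on each $Q\in W$, so some setting of $W-\{Q\}$ reduces it to $Q$.

Now suppose a setting reduces $\Phi_k$ to $P\wedge R$, where $P\in W$. This setting reduces $g$ to $P$, and reduces $\psi$ to the conjunction of its first argument with $R$. Changing the setting within $W$ then gives $Q\wedge R$. This proves the claim.

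Suppose $W$ contains both some $A_i$ and some $B_j$. If $i>1$, then $A_1$ is joined to $B_j$ and not to $A_i$. So $A_1\in W$ in any case. Every other $A_s$ is joined to $B_j$ and not to $A_1$, so it also lies in $W$. By symmetry $W$ contains all the controls, contrary to assumption.

Thus $W$ lies within one chain, say the first. Let $A_i$ be its member of least index, and let $A_j$ be another member. If $j>i+1$, then $A_{i+1}$ is joined to exactly one of them. So $A_{i+1}\in W$ in any case. Each $A_s$ with $s>i+1$ is joined to exactly one of $A_i$ and $A_{i+1}$. Hence $W=\{A_i,\dots,A_{2k+1}\}$. Q.E.D.

### 5.2 The sample and the target class

Let $m=n-4k-2\ge2$, and call the remaining variables $X_1,\dots,X_m$. Fix $c\in\{0,1\}^m$ of weight $\lfloor m/2\rfloor$.

We write $[y,z,x]$ for the vector with $Y=y$, $Z=z$ and $X=x$ in which, for $i\le 2k$, the controls $A_i$ and $B_i$ are 0 for odd $i$ and 1 for even $i$. On this vector $\Phi_k$ has the value $y\wedge z$. The sample $S_k$ has four parts.

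(a) Every vector with $X=c$ is labelled by the value of $\Phi_k$ on its controls.

(b) For every $x$, the vector $[1,1,x]$ is labelled 1. The two vectors obtained from it by changing $A_{2k}$ or $B_{2k}$ to 0 are labelled 0.

(c) The vectors $[0,1,\mathbf 1]$ and $[1,0,\mathbf 0]$ are labelled 1.

(d) For every $x$, the vector $[0,0,x]$ is labelled 0.

For each $a\in\{0,1\}^m$ that is incomparable with $c$, we take as a target the μ-formula
$$f_a=C_k(A,\,Y\vee U_a)\wedge C_k(B,\,Z\vee V_a).$$
Both $U_a$ and $V_a$ vanish at $c$, so $f_a$ agrees with (a). Direct substitution shows that it agrees with (b) and (c), and that it contradicts (d) only at $[0,0,a]$. The number of targets is
$$(2^{\lfloor m/2\rfloor}-1)(2^{\lceil m/2\rceil}-1)\ge2^{m-2}.$$

**Lemma 5** *Every read-once formula consistent with $S_k$, over any set of gates, has a gate that contains $\Phi_k$.*

*Proof.* Let $h$ be such a formula. We first show that no subformula $g$ contains $Z$ and $B_{2k}$ but not $Y$.

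Suppose one does. Write $x=(x',x'')$, where $x'$ consists of the variables $X_i$ that occur in $g$. Fix all variables outside $g$ as in $[1,0,\mathbf 0]$. Then $h$ is a function of the single bit $g$. By (b) this function is non-constant, because $B_{2k}$ occurs in $g$. So it is one-to-one.

By (b) and (c), $h$ has the value 1 at both $[1,1,(\mathbf 1,\mathbf 0)]$ and $[1,0,\mathbf 0]$. Hence $g$ takes the same value with $Z=1$, $x'=\mathbf 1$ as it does with $Z=0$, $x'=\mathbf 0$. It follows that
$$h[0,0,(\mathbf 0,\mathbf 1)]=h[0,1,\mathbf 1]=1,$$
which contradicts (d).

Exchanging the two chains, and exchanging $\mathbf 0$ with $\mathbf 1$, shows in the same way that no subformula contains $Y$ and $A_{2k}$ but not $Z$.

By (a), setting $X=c$ reduces $h$ to $\Phi_k$. So every control occurs in $h$, and the controls of any subformula form a module. Let $v$ be the lowest gate with all the controls below it. By Lemma 4 and what we have just shown, each input subformula of $v$ contains at most one control.

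Now set $X=c$. Each input of $v$ without a control becomes a constant. Since $\Phi_k$ depends on every control, each other input becomes a literal, and the part of $h$ above $v$ becomes the identity or negation. Thus the gate at $v$ contains $\Phi_k$. Q.E.D.

Lemmas 1 and 5 give the main result of this section.

**Theorem 6** *Let $k\ge 1$ and $n\ge4k+4$. If no gate in $G$ contains $\Phi_k$, then the μ-formulas are $2^{n-4k-4}$-hard for read-once formulas over $G$.*

**Corollary 7** *Let $2\le\ell\le n-6$. Let $G$ consist of all threshold gates, all symmetric gates, and all gates with at most $\ell$ inputs. Then the μ-formulas are $2^{n-\ell-6}$-hard for read-once formulas over $G$.*

*Proof.* Take $k=\lceil(\ell-1)/4\rceil$, so that $\ell<4k+2\le\ell+4$. A gate with at most $\ell$ inputs cannot contain $\Phi_k$. Since $\Phi_k$ contains $\Phi_1$, it remains to show that no threshold or symmetric gate contains $\Phi_1$.

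A function contained in a threshold gate is a threshold function. But $\Phi_1$ contains $(A_1\vee Y)\wedge(B_1\vee Z)$, which is not one: its true points $1010$ and $0101$ have the same sum as its false points $1100$ and $0011$.

In a function contained in a symmetric gate, each variable affects the output at the same number of vectors. In $\Phi_1$ this number is three times as large for $A_1$ as for $Y$. Q.E.D.

For every fixed $\ell$, the number of queries is therefore $\Theta(2^n)$. A polynomial number of queries requires $\ell\ge n-O(\log n)$.

### 5.3 Gates with almost $n$ inputs

The exponent $n-\ell$ in Corollary 7 is right to within a factor $O(\log n)$.

**Theorem 8** *For $2\le\ell\le n$, the μ-formulas can be identified with $O((8n^2)^{n-\ell}\,n\log n)$ equivalence queries whose hypotheses are read-once over gates with at most $\ell$ inputs.*

*Proof.* Start with the $n$ variables as inputs. A *merge* replaces two inputs by one boolean function of them. There are at most $8n^2$ choices for each merge.

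A μ-formula over two or more inputs remains a μ-formula after a suitable merge. If it has at least two leaves, merge two leaves with a common parent. Otherwise use a merge that discards an unused input. Applying this $n-1$ times shows that μ-formulas represent at most $4(8n^2)^{n-1}$ functions.

Take each sequence of $n-\ell$ merges in turn, and consider the μ-formulas that are functions of the resulting $\ell$ inputs. Run the halving algorithm [9] on the functions they represent. That is, repeatedly propose the majority vote of those consistent with all counterexamples so far. This vote is also a function of the $\ell$ inputs, so it is a permitted hypothesis.

After $O(n\log n)$ queries, either the target has been found or no candidate remains for this sequence. The target is a candidate for at least one sequence. Q.E.D.

## 6 Unate hypotheses

We now drop the read-once condition on hypotheses and require only that they be unate. There is no limit on their size.

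**Theorem 9** *For $n\ge2$, the two-term μ-DNF formulas are $M_n$-hard for unate hypotheses.*

*Proof.* Label $\mathbf 0$ and $\mathbf 1$ with 1, and label every vector of weight $\lfloor n/2\rfloor$ with 0.

For a unate function $h$ there is a vector $s$ such that changing a coordinate to agree with $s$ never decreases $h$. If $h(\mathbf 0)=h(\mathbf 1)=1$, then $h$ is 1 along shortest paths from $\mathbf 0$ to $s$ and from $\mathbf 1$ to $s$. Together these paths pass through every weight. So no unate function is consistent with the sample.

For each $a$ of weight $\lfloor n/2\rfloor$, the formula $U_a\vee V_a$ contradicts the sample only at $a$. Apply Lemma 1. Q.E.D.

Negative literals are essential here. A majority vote of monotone functions is monotone, so the halving algorithm identifies monotone μ-formulas with $O(n\log n)$ unate hypotheses.

## 7 Monotone μ-DNF formulas

### 7.1 The lower bound

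We use the following consequence of Lemmas 5 and 6 of [1]. For every non-constant μ-formula $h$ over $n$ variables, there are a conjunction of $p$ of its literals that implies $h$, and a disjunction of $r$ of its literals that $h$ implies, with $pr\le n$. Angluin applies this with both factors near $\sqrt n$. It gives much more at the extreme $r=2$.

**Lemma 10** *For $n\ge3$, the monotone two-term μ-DNF formulas are $(M_n/2)$-hard for μ-formula hypotheses.*

*Proof.* Label every vector of weight at most $n/2$ with 0, and every vector of weight at least $n-1$ with 1. A consistent μ-formula $h$ would be non-constant, so let $p$ and $r$ be as above. If $p\le n/2$, then some vector of weight at most $n/2$ satisfies $h$. Otherwise $r=1$, and some vector of weight at least $n-1$ falsifies $h$. So no μ-formula is consistent with the sample.

For each partition of the variables into sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, take the monotone formula with these two terms. There are at least $M_n/2$ such targets. Each contradicts the sample only at the characteristic vectors of its terms of size $\lfloor n/2\rfloor$, and any one such vector determines the target. Apply Lemma 1. Q.E.D.

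### 7.2 Families with few inclusions

Sperner's theorem says that a family of subsets of an $n$-element set, none containing another, has at most $M_n$ members. We also need a variant, which follows from Lubell's proof [10].

**Lemma 11** *Let $\mathcal L$ be a family of subsets of an $n$-element set, each of size greater than $2n/5$. If every member contains fewer than $n/5$ other members, then $|\mathcal L|\le2M_n$.*

*Proof.* Choose a maximal chain of subsets uniformly at random. A given $T\in\mathcal L$ lies on it with probability at least $1/M_n$. Conditional on this, a given nonempty proper subset of $T$ lies on it with probability at most $1/|T|<5/(2n)$.

Hence $T$ is the smallest member of $\mathcal L$ on the chain with probability at least $1/(2M_n)$. These events are disjoint for different $T$. Q.E.D.

### 7.3 The algorithm

Assume $n\ge10$, and regard monotone terms as sets of variables. A set is *large* if it has more than $2n/5$ elements, and *small* otherwise. A formula has at most two large terms. For each non-constant monotone μ-DNF formula $f$, fix a largest term $T(f)$.

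We divide these formulas into two classes and give each formula a *rank*.

- $D_1$ consists of those with at most one large term. The rank is the number of terms.
- $D_2$ consists of those with two large terms. The rank is the size of the large term other than $T(f)$.

A formula is *live* if it is consistent with all counterexamples received so far. While working on a class $D$, the algorithm maintains the family
$$\mathcal L=\{T(f): f\in D\text{ is live and }T(f)\text{ is large}\}.$$
A live formula $f\in D$ is *heavy* if $T(f)$ properly contains at least $n/5$ members of $\mathcal L$. Treating the heavy formulas first resembles the high-degree-first procedure of Kleitman and Winston [8].

**The monotone μ-DNF algorithm**

Halt and output the hypothesis as soon as a query is answered "yes".

1. Query the two constant formulas. Then perform steps 2 and 3 for $D=D_1$, and again for $D=D_2$.
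2. While $D$ has a heavy formula, query a heavy formula of greatest rank.
3. While $D$ has a live formula, query a live formula of $D$ of greatest rank.

**Lemma 12** *The algorithm identifies every monotone μ-DNF formula with at most $(8+o(1))M_n$ queries.*

*Proof.* The target is always live, and a hypothesis that receives a counterexample ceases to be live. So the algorithm halts with a correct output.

A *transversal* of a formula is a set consisting of one variable from each term. For each counterexample $x$ to a non-constant hypothesis $h$, we record one set.

- If $h(x)=1$, record a term of $h$ that is true at $x$. From then on, no live formula has a term contained in the recorded set.
- If $h(x)=0$, record a transversal of $h$ on which $x$ is zero. From then on, no live formula has a transversal contained in the recorded set.

Thus no recorded set is contained in an earlier recorded set of the same kind. In particular, each set is recorded at most twice. By the usual entropy bound there are at most $2^{0.98n}$ small sets, so they account for $o(M_n)$ queries.

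Call a large recorded set *primary* if it is recorded as the term $T(h)$, and *secondary* otherwise. In $D_1$ every secondary set is a transversal. A formula in $D_2$ has at most $2+n/5\le2n/5$ terms, so its transversals are small, and every secondary set is its other large term. Within either class, then, the secondary sets are all of one kind, and each has size equal to the rank of its hypothesis.

Fix a class $D$. The set of live formulas, the family $\mathcal L$, and the set of heavy formulas can only shrink. So the ranks queried in step 2 never increase, and the same holds in step 3.

Within one step, the secondary sets therefore have non-increasing sizes, and none is contained in an earlier one. Hence none contains another. By Sperner's theorem, the two steps together record at most $2M_n$ secondary sets.

Each primary set recorded in step 2 removes more than $n/5$ members from $\mathcal L$. So step 2 records at most $5\cdot2^n/n=o(M_n)$ primary sets. When step 2 ends, no formula is heavy, and Lemma 11 gives $|\mathcal L|\le2M_n$. Each primary set recorded in step 3 removes a member of $\mathcal L$, so there are at most $2M_n$ of these.

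Each of the two classes thus accounts for at most $(4+o(1))M_n$ queries. Q.E.D.

Lemmas 10 and 12 give the sharp form of Angluin's theorem.

**Theorem 13** *The number of equivalence queries with μ-formula hypotheses needed to identify the monotone μ-DNF formulas is $\Theta(2^n/\sqrt n)$. The lower bound holds for targets with two terms, and the upper bound uses only monotone μ-DNF hypotheses.*

By duality, the same is true for conjunctive normal form.

## 8 Comments

For two intermediate target classes, all monotone μ-formulas and all μ-DNF formulas, our results place the number of queries with μ-formula hypotheses between $\Omega(2^n/\sqrt n)$ and $2^n$. We have not determined the exact order for either, nor the leading constant for general μ-formulas. It also remains open whether Theorem 8 can be improved to $2^{O(n-\ell)}n^{O(1)}$ queries. If it can, then gates of fan-in $\ell$ permit polynomially many queries exactly when $\ell\ge n-O(\log n)$.

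## References

[1] D. Angluin. *Using queries to identify μ-formulas.* Technical Report YALE/DCS/RR-694, Yale University, 1989.

[2] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[3] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *J. ACM*, 40:185–210, 1993.

[4] J. L. Balcázar, J. Castro, D. Guijarro, and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288:197–215, 2002.

[5] N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *J. Computer and System Sciences*, 50:521–542, 1995.

[6] D. Chistikov, V. Fedorova, and A. Voronenko. Certificates of non-membership for classes of read-once functions. *Fundamenta Informaticae*, 2014. doi:10.3233/FI-2014-1032.

[7] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proc. 25th Conference on Learning Theory*, 2012. arXiv:1111.1124.

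[8] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[10] D. Lubell. A short proof of Sperner's lemma. *J. Combinatorial Theory*, 1:299, 1966.

[11] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *J. ACM*, 35:965–984, 1988.
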